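# Reachability and Coverage on Sight-Moveable Graphs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Charrier, Queffelec, Sankur and Schwarzentruber introduced sight-moveable graphs to plan for agents that stay connected to a base and may share nodes. They stated that reachability and coverage are in LOGSPACE on this class, and that both become NP-complete under a time bound written in unary. We give short proofs of the statements on reachability and on the bounded problems. The statement on coverage needs a correction: we prove that this problem is NL-complete, so it is in LOGSPACE if and only if LOGSPACE = NL. The algorithms for both unbounded problems follow from one induction, which gathers the agents at the base.

## 1 Introduction

Drones inspecting an area often have to keep a link to a ground station, using one another as relays. Two planning questions arise: whether the fleet can take up prescribed positions (*reachability*), and whether it can visit every location and return (*coverage*). Both are PSPACE-complete in general [Tateo et al., 2018; Charrier et al., 2018].

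The main result of Charrier et al. [2019] is that these questions become easy on *sight-moveable* graphs, which model line-of-sight communication. It has three parts, which we treat as follows.

1. **Reachability is in LOGSPACE.** We prove this by planning backwards and vacating one occupied node at a time. Only one group of agents moves at any moment, so no routes have to be synchronized.
2. **Coverage is stated to be in LOGSPACE.** We do not prove this statement. Its original proof has an error, and we show that the statement is equivalent to LOGSPACE = NL. We prove that $n$ agents can cover the graph exactly when every node is within $n$ communication edges of the base, and that deciding this is NL-complete.
3. **With a unary time bound, both problems are NP-complete.** For reachability, we replace the original 3-SAT gadgets by the incidence graph of a Set Cover instance. Movement and communication coincide in this construction, so it is automatically sight-moveable. For coverage, we keep the original short argument.

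As in the original model, agents are anonymous and collisions are ignored.

Section 2 gives the definitions and the classical results we use. Section 3 treats sight-moveable graphs, and Section 4 the subclass with complete communication. Section 5 compares the proofs with earlier ones, and Section 6 concludes.

## 2 Preliminaries

The model is that of Charrier et al. [2019].

### 2.1 Topological graph

A *topological graph* $G=\langle V,\to,\sim\rangle$ consists of a finite set $V$ of nodes containing a *base* $B$, a movement relation $\to$, and a symmetric communication relation $\sim$. We write $d(v)$ for the distance from $B$ to $v$ in $\langle V,\sim\rangle$, which may be infinite. Paths may repeat nodes.

**Definition 1 (Sight-moveable graph).** The graph $G$ is *sight-moveable* if:

- **(S1)** $\to$ is symmetric and reflexive;
- **(S2)** $u\to v$ implies $u\sim v$;
- **(S3)** whenever $u\sim v$, there is a $\to$-path from $u$ to $v$ all of whose nodes communicate with $u$.

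It is a *complete-communication* graph if, in addition, ${\sim}=V\times V$.

An undirected graph with a chosen base gives a *plain* topological graph, in which both $\to$ and $\sim$ mean "equal or adjacent". Plain graphs are sight-moveable, since the path $\langle u,v\rangle$ satisfies (S3).

### 2.2 Execution

Let $n\ge1$ be the number of agents. The *support* of $c\in V^n$ is the set $\{B,c_1,\dots,c_n\}$. The tuple $c$ is a *configuration* if its support induces a connected subgraph of $\langle V,\sim\rangle$. We write $B^n$ for $\langle B,\dots,B\rangle$.

An *execution* with $\ell$ steps is a sequence of configurations $c^0,\dots,c^\ell$ such that $c^j_i\to c^{j+1}_i$ for every agent $i$ and every $j<\ell$. It is *covering* if $c^0=c^\ell=B^n$ and every node is occupied at some time. We always count steps; counting configurations would shift the bounds by one.

Anonymity means that a target need only be reached up to a reordering. This changes nothing for executions from $B^n$, because the agents can be renumbered at the start.

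### 2.3 Decision problems

**Definition 2.** The integers $n$ and $\ell$ below are written in unary.

- *Reachability*: given $G$ and a configuration $c$, is there an execution from $B^n$ to $c$?
- *Coverage*: given $G$ and $n$, is there a covering execution with $n$ agents?
- *bReachability* and *bCoverage*: the same questions for executions with at most $\ell$ steps, where $\ell$ is part of the input.

The subscripts $sm$ and $cc$ restrict $G$ to sight-moveable and complete-communication graphs. NL denotes nondeterministic logarithmic space, and NL-hardness refers to logspace many-one reductions.

### 2.4 Known results

The lower bounds start from three classical problems.

- Deciding whether a directed graph has a path from $s$ to $t$ is NL-complete [Jones, 1975].
- *Set Cover*, which asks whether at most $k$ members of a family $\mathcal F$ of subsets of $U$ have union $U$, is NP-complete [Karp, 1972].
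- Deciding whether an undirected graph has a Hamiltonian cycle is NP-complete [Karp, 1972].

Deciding whether two nodes of an undirected graph are joined by a path is in LOGSPACE [Reingold, 2008]. We use this theorem only to reject malformed inputs in logarithmic space. Conditions (S1) and (S2) are checked directly. Condition (S3) takes one connectivity test for each ordered pair $u\sim v$, in the movement graph induced on $\{w: u\sim w\}$. Checking that a tuple is a configuration takes one test per agent, in the communication graph induced on its support. From now on, inputs are assumed to be well formed.

## 3 Sight-Moveable Topological Graphs

### 3.1 Upper bounds

Both unbounded problems rest on the following lemma.

**Lemma 3 (Gathering).** *In a sight-moveable graph, every configuration $c$ admits an execution from $c$ to $B^n$, and one from $B^n$ to $c$.*

*Proof.* Executions can be reversed by (S1), so it suffices to find the first one. We use induction on the size of the support $S$ of $c$. If $S=\{B\}$, then $c=B^n$.

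Otherwise, take a spanning tree of the communication graph on $S$, a leaf $v\ne B$, and its neighbor $u$ in the tree. By (S3) and (S1), there is a $\to$-path from $v$ to $u$ whose nodes all communicate with $u$. Let the agents on $v$ follow it together while the others idle.

When this group is on a node $w$, the support is $(S\setminus\{v\})\cup\{w\}$. It is connected, because $S\setminus\{v\}$ is connected and contains $u$, and $u\sim w$. When the group arrives, the support is $S\setminus\{v\}$, and the induction hypothesis applies. ∎

**Proposition 4.** *$\mathit{Reachability}_{sm}$ is in LOGSPACE.*

*Proof.* By Lemma 3, every well-formed instance is positive. ∎

**Proposition 5.** *A sight-moveable graph has a covering execution with $n\ge 1$ agents if and only if $d(v)\le n$ for every node $v$. Hence $\mathit{Coverage}_{sm}$ is in NL.*

*Proof.* (⇒) A visited node $v$ lies, together with $B$, in a connected support of at most $n+1$ nodes. Thus $d(v)\le n$.

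(⇐) For each $v\neq B$, take a path $B\sim v_1\sim\dots\sim v_k=v$ with $k\le n$. The $n$-tuple $\langle v_1,\dots,v_k,B,\dots,B\rangle$ is a configuration, so Lemma 3 gives a round trip to it from $B^n$. Concatenating these round trips gives a covering execution.

To test the condition, take each $v$ in turn and guess, node by node, a $\sim$-path from $B$ to $v$ with at most $n$ edges. Only $v$, the current node and a counter are stored. ∎

**Proposition 6.** *bReachability and bCoverage are in NP.*

*Proof.* An execution with at most $\ell$ steps lists at most $n(\ell+1)$ nodes. This is polynomial in the input size, and all the required conditions can be checked in polynomial time. ∎

### 3.2 Lower bounds

We first show that the bound of Proposition 5 is tight.

**Proposition 7.** *$\mathit{Coverage}_{sm}$ is NL-hard, even on plain graphs.*

*Proof.* Let $D$ be a directed graph on $m\ge2$ vertices, with distinguished vertices $s$ and $t$. Add a loop at every vertex. Then $t$ is reachable from $s$ if and only if some path from $s$ to $t$ has exactly $m$ arcs.

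We build a plain graph $H$ with levels $0,\dots,m$. Level $0$ contains only $B=(s,0)$, and level $m$ contains only $z=(t,m)$. For $0<i<m$, level $i$ contains a *hub* $h_i$ and a node $(x,i)$ for each vertex $x$ of $D$. The undirected edges are:

- an edge between $(x,i)$ and $(y,i+1)$ whenever both nodes exist and $(x,y)$ is an arc of $D$;
- the edges of the path $B,h_1,\dots,h_{m-1}$;
- an edge between each hub and every other node of its level.

The instance $(H,m)$ is computable in logarithmic space.

Through the hubs, every node of a level $i<m$ is within distance $i+1\le m$ of $B$. By Proposition 5, $m$ agents can therefore cover $H$ if and only if $d(z)\le m$.

An edge changes the level by at most one, so a path from $B$ to $z$ with at most $m$ edges must climb at every edge. Such a path avoids the hubs, since climbing from a hub leads only to a hub, and $z$ is not one. These paths thus correspond exactly to the paths with $m$ arcs from $s$ to $t$ in $D$. ∎

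**Remark (the error in the original proof).** Charrier et al. [2019] use the criterion of Proposition 5 together with a lemma asserting that bounded distance in undirected graphs is decidable in LOGSPACE. The proof of that lemma joins $(v,j)$ to $(v',j+1)$ whenever $v$ and $v'$ are equal or adjacent, and then tests undirected connectivity. But an undirected path can go back down a level. For the path graph $s,a,t$ and the bound $1$, the test accepts because of the path
$$(s,0),\ (a,1),\ (a,0),\ (t,1),$$
although $s$ and $t$ are at distance $2$.

We now turn to bounded reachability.

**Proposition 8.** *$\mathit{bReachability}_{sm}$ is NP-hard for $\ell=3$, even on plain graphs.*

*Proof.* Take a Set Cover instance $(U,\mathcal F,k)$. We may assume that $\bigcup\mathcal F=U$ and $1\le k\le|\mathcal F|$. Build a plain graph with nodes $B,p,q,r$, a node for each $F\in\mathcal F$, and two nodes $e$ and $g_e$ for each $e\in U$. Its edges are shown below. The edge between $F$ and $e$ is present exactly when $e\in F$, and the others are present for all $F$ and all $e$.

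```
B ——— F ——— e ——— g_e
|                  |
p ——————— q ——————— r
```

The target has $k$ agents on $B$ and one agent on each of $p$, $q$, $r$ and the nodes $g_e$. Its support is connected. We show that it can be reached in three steps if and only if at most $k$ sets cover $U$.

(⇐) Let $F_1,\dots,F_k$ cover $U$, with repetitions allowed. The agents move as follows.

- The $j$-th agent with target $B$ follows $B,B,F_j,B$.
- The agent with target $g_e$ follows $B,F,e,g_e$, for any set $F$ containing $e$.
- The last three agents advance along $B,p,q,r$ and stop at their targets.

After one step, every agent is on $B$ or adjacent to it. After two steps, the support is $\{B,p,q,F_1,\dots,F_k\}\cup U$, which is connected because the $F_j$ cover $U$. After three steps, the target is reached.

(⇒) The nodes $r$ and $g_e$ are at distance $3$ from $B$. So the execution has exactly three steps, and all these nodes are empty after the second step. At that moment, the agent with target $g_e$ must be on $e$. Since the support is connected, some neighbor of $e$ is occupied, and it can only be a set containing $e$. The occupied sets therefore cover $U$.

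The only target node within one move of a set is $B$, and only $k$ agents end there. Hence at most $k$ sets are occupied. ∎

This already gives NP-hardness. The original statement concerns every fixed $\ell\ge3$, which follows by delaying the start.

**Corollary 9.** *$\mathit{bReachability}_{sm}$ is NP-hard for every fixed $\ell\ge3$.*

*Proof.* We reduce the bound $\ell$ to the bound $\ell+1$. Given $(G,c)$, form $G'$ by adding a new base $B'$, with a movement loop and an undirected movement edge to $B$. Let $\pi$ send $B'$ to $B$ and fix the other nodes. Declare $x\sim y$ in $G'$ when $\pi(x)\sim\pi(y)$ in $G$.

Conditions (S1) and (S2) hold in $G'$, the latter because $B\sim B$. For (S3), take the path from $\pi(x)$ to $\pi(y)$ given by (S3) in $G$, and add $B'$ at either end if needed. Moreover, a tuple is a configuration of $G'$ exactly when its image under $\pi$ is a configuration of $G$.

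An execution of $G$ from $B^n$ becomes one of $G'$ once we prefix a step taking all agents from $B'$ to $B$. Conversely, $\pi$ maps an execution of $G'$ from its base to $c$ to an execution of $G$ whose first step is idle and can be deleted. So $c$ is reachable within $\ell$ steps in $G$ if and only if it is reachable within $\ell+1$ steps in $G'$. ∎

Combining the upper and lower bounds gives the following.

**Theorem 10.** *On sight-moveable graphs:*

1. *Reachability is in LOGSPACE.*
2. *Coverage is NL-complete, and so is in LOGSPACE if and only if LOGSPACE = NL.*
3. *bReachability is NP-complete, both for a unary bound and for every fixed bound of at least three steps.*

## 4 Complete-Communication Topological Graphs

A connected undirected graph with a chosen base becomes a complete-communication graph when we add movement loops and let all nodes communicate. Every tuple is then a configuration. The next theorem completes the treatment of sight-moveable graphs. Its argument is that of Charrier et al. [2019].

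**Theorem 11.** *With a unary bound, $\mathit{bCoverage}_{cc}$ and $\mathit{bCoverage}_{sm}$ are NP-complete.*

*Proof.* Membership is Proposition 6. For hardness, take an instance of the Hamiltonian cycle problem, which we may assume to be connected and to have $m\ge3$ vertices. View it as a complete-communication graph with any base. A single agent visits all $m$ nodes and returns within $m$ steps exactly when it follows a Hamiltonian cycle. ∎

Charrier et al. [2019] also derive from their bounded-distance lemma that $\mathit{bReachability}_{cc}$ is in LOGSPACE. This statement needs the same correction as the one on coverage.

**Proposition 12.** *With a unary bound, $\mathit{bReachability}_{cc}$ is NL-complete.*

*Proof.* The agents move independently and can idle. An instance is therefore positive exactly when each $c_i$ is within $\ell$ moves of $B$, which is checked by guessing one path after another.

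For hardness, take the graph $H$ of Proposition 7. It is connected, since the hubs connect all levels below $m$ and $z$ is adjacent to $(t,m-1)$. Give it complete communication. As shown in that proof, one agent can reach $z$ within $m$ steps exactly when $t$ is reachable from $s$ in $D$. ∎

## 5 Related Work

| | Reachability | Coverage | bReachability | bCoverage |
|---|---|---|---|---|
| Stated by Charrier et al. [2019] | in LOGSPACE | in LOGSPACE | NP-complete | NP-complete |
| Proved here | in LOGSPACE | NL-complete | NP-complete | NP-complete |

*Table 1: Complexity on sight-moveable graphs, with unary bounds.*

The criteria for reachability and coverage are due to Charrier et al. [2019]. Their extended version, to which our corrections refer, sketches the first without scheduling the agents and states the second without proof.

The closest detailed argument is in the proof of Theorem 3 of Queffelec et al. [2020], which follows the conference version of that paper. It orders the targets along a spanning tree, gives each agent a concatenation of paths supplied by (S3), and checks that each relay is in place when it is needed. Lemma 3 uses the same spanning-tree idea. Running it backwards, one leaf at a time, removes the ordering, the individual routes and the timing argument. The resulting plan can be longer, since branches no longer advance in parallel.

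The original NP-hardness proof for bounded reachability uses variable gadgets, clause gadgets, additional communication edges and a fully connected path, and must then verify (S3). Proposition 8 keeps its idea of testing a solution through connectivity after the second of three steps, but needs only one edge relation.

As we recall it, the abstract of the journal version [Charrier et al., 2020] announces a nondeterministic logspace bound. We have not been able to consult its proofs, and we claim no priority for that bound or for noticing the error. The NL-completeness of bounded distance in undirected graphs is also known; see Tantau [2003]. Proposition 7 adapts the standard layering argument, with hubs that keep all nodes but one close to the base.

Hardness for a constant number of steps is known in other connected models [Fekete et al., 2023; Fioravantes et al., 2026; Suzuki and Okumura, 2026]. These models forbid collisions and start the agents on distinct nodes, so their reductions do not directly apply here.

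## 6 Conclusion

On a sight-moveable graph, any connected fleet can be gathered at the base. Reachability therefore asks only that the target be connected, and coverage becomes a condition on distances. That condition is NL-complete, which rules out a LOGSPACE algorithm unless LOGSPACE = NL.

The algorithmic consequence drawn by Charrier et al. [2019] still holds. Since NL is contained in $\mathrm{NC}^2$ [Borodin, 1977], both unbounded problems have efficient parallel algorithms on this class.

## References

- A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6(4), 1977.
- T. Charrier, F. Schwarzentruber and E. Soulier. Dynamic connected cooperative coverage problem. arXiv:1810.06213, 2018.
- T. Charrier, A. Queffelec, O. Sankur and F. Schwarzentruber. Reachability and coverage planning for connected agents: extended version. arXiv:1903.04300, 2019. Conference version in *IJCAI 2019*, pages 144–150.
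- T. Charrier, A. Queffelec, O. Sankur and F. Schwarzentruber. Complexity of planning for connected agents. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.
- S. P. Fekete, P. Keldenich, R. Kosfeld, C. Rieck and C. Scheffer. Connected coordinated motion planning with bounded stretch. *Autonomous Agents and Multi-Agent Systems*, 37(2), 2023.
- F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos and M. Opler. Exact algorithms for multiagent path finding with communication constraints on tree-like structures. *Journal of Artificial Intelligence Research*, 85, 2026.
- N. D. Jones. Space-bounded reducibility among combinatorial problems. *Journal of Computer and System Sciences*, 11(1), 1975.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.
- A. Queffelec, O. Sankur and F. Schwarzentruber. Conflict-based search for connected multi-agent path finding. arXiv:2006.03280, 2020.
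- O. Reingold. Undirected connectivity in log-space. *Journal of the ACM*, 55(4), 2008.
- T. Suzuki and K. Okumura. Even loose proximity constraints make makespan-optimal unlabeled multi-agent pathfinding hard. arXiv:2611.21277, 2026.
- T. Tantau. Logspace optimisation problems and their approximation properties. ECCC Report TR03-077, 2003.
- D. Tateo, J. Banfi, A. Riva, F. Amigoni and A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. In *AAAI 2018*, pages 4735–4742.
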